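# Classification of Smooth Delay-Robust Interfaces for Two-Party Convex Optimization in Dimension at Least Three: A Converse to the Passivity-Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scattering transformation makes continuous-time ADMM robust against unknown communication delays. In this paper, we determine which other nonlinear designs can do so. We consider an agent and a coordinator that minimize a sum of two convex costs on $\mathbb R^n$, $n\ge3$, by exchanging $n$ real values in each direction. Their internal dynamics are arbitrary systems with fading memory, and their equilibrium messages are arbitrary nondegenerate $C^3$ functions of the primal-dual solution. We require that, on each strongly convex quadratic problem, the number of round trips needed for a given accuracy be bounded independently of the delays. Up to relabeling of the messages, exactly two families meet this requirement: the classical scattering transformation with a constant matrix impedance, and a homogeneous version whose waves lie on the unit sphere. Every other choice has a spurious cycle of length at most three. If each component has its own delay, only the classical family remains. Finally, the homogeneous family is shown to be the only one that recovers from arbitrarily corrupted channel contents in a bounded number of round trips.

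**Key Words:** convex optimization, communication delays, scattering transformation, passivity, operator splitting.

## 1. Introduction

The scattering transformation was introduced in bilateral teleoperation to turn a delayed communication line into a passive element [1],[2]. It has become the standard tool of the passivity-based approach to distributed optimization under unknown constant delays [3]–[5]. In particular, Yamashita, Li, and Hatanaka [6] combined it with a continuous-time alternating direction method of multipliers (ADMM). Their agent and coordinator exchange $n$ real values in each direction, each component has its own delay, and the trajectories converge without strict convexity.

These results show that scattering is sufficient. They leave open whether it is a convenience of the passivity proof or a feature that delay-robust algorithms must have. The question matters for design, since one would like to replace the linear wave variables by mirror maps, state-dependent penalties, or bounded signals.

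Existing work does not settle this question. Linear generalizations of the transformation are given in [7], again as sufficient conditions. Converse passivity theorems [8] take the port variables and their supply rate as given. On the optimization side, the steady state of a scattered link is the Peaceman–Rachford splitting [9]. Ryu [10] proved that its relaxations are the only unconditionally convergent two-operator splittings without lifting that use each resolvent once and are otherwise linear. Further characterizations in the linear setting appear in [11],[12]. For nonlinear schemes, to our knowledge, only particular methods have been examined. For example, cycles of a Bregman splitting were recently found in [13].

In this paper, we classify the nonlinear designs for the architecture of [6]. We assume $n\ge3$, messages of dimension $n$, fading memory, and a nondegenerate $C^3$ dependence of the equilibrium messages on the solution. Neither linearity nor a storage function is assumed. We first present two families of transformations that converge on strongly convex costs with Lipschitz gradients in a number of round trips independent of the delays. We then prove that there are no others, even if only quadratic costs are tested. A wave-energy balance is therefore a consequence of this form of delay robustness. We next show that componentwise delays single out the linear transformation used in [6], with a general constant impedance. Finally, we characterize the second family by its recovery from corrupted messages.

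## 2. Problem Formulation

### 2.1 Preliminaries

We equip $\mathbb R^m\times\mathbb R^m$ with the symmetric bilinear form
$$\langle (x,y),(x',y')\rangle:=x^\top y'+y^\top x', \tag{1}$$
which has signature $(m,m)$. The terms positive definite, null, and orthogonal refer to (1) for subspaces and vectors of this space. The symbol $\|\cdot\|$ denotes the Euclidean norm.

A matrix $Z\in\mathbb R^{m\times m}$ is called an *impedance* if $Z+Z^\top\succ0$. The $m$-dimensional positive definite subspaces are exactly the graphs of impedances. The orthogonal complement of the graph of $Z$ is the graph of $-Z^\top$.

We also use the S-lemma.

**Fact 1 ([14])** Let $G,G'$ be symmetric matrices with $w^\top Gw>0$ for some $w$. If $w^\top Gw\ge0$ implies $w^\top G'w\ge0$, then $G'\succeq\lambda G$ for some $\lambda\ge0$.

### 2.2 Optimization Problem and Class of Algorithms

We consider the problem in the ADMM form
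$$\text{minimize}\quad f(x)+h(z)\quad\text{subject to}\quad x=z, \tag{2}$$
where the agent holds $f$ and the coordinator holds $h$. Let $\mathcal F$ be the set of strongly convex functions on $\mathbb R^n$ with Lipschitz gradients, and let $\mathcal Q\subset\mathcal F$ consist of the quadratic ones. In $P:=\mathbb R^n\times\mathbb R^n$, define
$$\Gamma_f:=\{(x,\nabla f(x))\},\qquad \Gamma_h^-:=\{(x,-\nabla h(x))\}.$$
For $f,h\in\mathcal F$, these graphs meet only at the primal-dual solution $p^*=(x^*,y^*)$.

Suppose that a time-invariant algorithm accesses the costs through their gradients at the current estimates. An equilibrium for one problem is then an equilibrium for every problem with the same $p^*$. This motivates describing the equilibrium messages as functions of the solution: the agent sends $\alpha(p^*)$, and the coordinator sends $\beta(p^*)$.

**Definition 1** A $C^3$ map $\omega=(\alpha,\beta):P\to\mathbb R^n\times\mathbb R^n$ is an *interface* if its Jacobian is nonsingular everywhere and, for all $f,h\in\mathcal Q$, $\beta$ is injective on $\Gamma_f$ and $\alpha$ is injective on $\Gamma_h^-$.

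The injectivity says that a received message determines the steady state of its receiver. The direct exchange of a multiplier and a primal variable has the interface $(-y,x)$. The waves of [6] have the interface $(x-y,\,x+y)/\sqrt2$.

An algorithm has open message sets $\mathcal A\supset\alpha(P)$ and $\mathcal B\supset\beta(P)$ in $\mathbb R^n$. For each $f$, the agent is a causal map from a received signal $u_a(t)\in\mathcal B$, $t\ge0$, to a sent signal $a(t)\in\mathcal A$ and an estimate $x(t)$. For each $h$, the coordinator is a causal map from $u_c(t)\in\mathcal A$ to $b(t)\in\mathcal B$. These maps may be nonlinear, time-varying, and infinite-dimensional. We impose only the following form of fading memory [15].

**Assumption 1** For every $f\in\mathcal Q$ and every compact $K\subset\mathcal B$, the following hold for all inputs $u_a$ with values in $K$.

(i) The signal $a$ stays in a compact subset of $\mathcal A$ depending only on $f$ and $K$.

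(ii) For every $p=(x_p,y_p)\in\Gamma_f$ and $\varepsilon>0$, there are $\delta,T>0$, independent of $u_a$ and $t$, with this property: if $\|u_a-\beta(p)\|\le\delta$ on $[t-T,t]\subset[0,\infty)$, then $\|a(t)-\alpha(p)\|\le\varepsilon$ and $\|x(t)-x_p\|\le\varepsilon$.

The coordinator satisfies the same conditions on its sent signal, with $\Gamma_h^-$ in place of $\Gamma_f$ and the two messages exchanged.

Below, an *algorithm* always satisfies Assumption 1 for some interface. The parties are connected by
$$u_{c,i}(t)=a_i(t-\tau_i),\qquad u_{a,i}(t)=b_i(t-\tau_{n+i}),\qquad i=1,\dots,n, \tag{3}$$
with unknown constants $\tau_i>0$ whose maximum is $\bar\tau$. The delays are *common* if $\tau_1=\dots=\tau_n$ and $\tau_{n+1}=\dots=\tau_{2n}$. When arbitrary *componentwise* delays are allowed, $\mathcal A$ and $\mathcal B$ are taken to be products of intervals. The piecewise continuous values of $a,b$ on $[-\bar\tau,0)$ are called the *initial contents*.

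**Definition 2** An algorithm is *delay-robust* under common (componentwise) delays if the following holds. For all $f,h\in\mathcal Q$, all compact subsets of $\mathcal A$ and $\mathcal B$, and all $\varepsilon>0$, there is $\kappa$ such that
$$\|x(t)-x^*\|\le\varepsilon\qquad\forall t\ge\kappa(1+\bar\tau) \tag{4}$$
for all common (componentwise) delays and all initial contents in these subsets.

## 3. Affine and Homogeneous Scattering Transformations

In this section, we present two families of delay-robust interfaces. For an impedance $Z\in\mathbb R^{m\times m}$, let $\Lambda:=(Z+Z^\top)^{-1/2}$ and
$$\sigma^-(x,y):=\Lambda(Zx-y),\qquad \sigma^+(x,y):=\Lambda(Z^\top x+y). \tag{5}$$
The map $(\sigma^-,\sigma^+)$ is a linear bijection, and $\|\sigma^+\|^2-\|\sigma^-\|^2=2x^\top y$. Taking $m=n$ gives the *affine scattering transformation* $(\alpha_0,\beta_0):=(\sigma^-,\sigma^+)$. For this family we set $r\equiv1$.

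For the second family, define vectors in $\mathbb R^{n+1}\times\mathbb R^{n+1}$ by
$$X(p):=\big((x,1),\,(y,-x^\top y)\big),\qquad X_\infty:=\big((0,0),(0,1)\big).$$
They satisfy
$$\langle X(p),X(p')\rangle=-(x-x')^\top(y-y'),\qquad \langle X(p),X_\infty\rangle=1. \tag{6}$$
Take $m=n+1$ in (5). Since $X(p)$ is null, $r(p):=\|\sigma^-X(p)\|=\|\sigma^+X(p)\|$ is well defined and positive. The *homogeneous scattering transformation* is
$$\alpha_0(p):=\frac{\sigma^-X(p)}{r(p)},\qquad \beta_0(p):=\frac{\sigma^+X(p)}{r(p)}, \tag{7}$$
with values in the unit sphere $S^n$.

A null vector $W$ is a positive multiple of some $X(p)$ exactly when $\langle W,X_\infty\rangle>0$. Hence (7) is a diffeomorphism of $P$ onto
$$\{(a,b)\in S^n\times S^n\mid \nu^\top(a+b)>0\}, \tag{8}$$
where $\nu$ is the normalized last column of $\Lambda$. Each wave ranges over $S^n\setminus\{-\nu\}$, so stereographic projection encodes it in $n$ real values. In both families, the level sets of $\alpha_0$ and $\beta_0$ are connected.

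**Definition 3** An interface is a *scattering interface* if $\alpha=\phi\circ\alpha_0$ and $\beta=\phi'\circ\beta_0$ for an affine or homogeneous scattering transformation. Here the relabelings $\phi,\phi'$ are $C^3$ diffeomorphisms of the ranges onto open subsets of $\mathbb R^n$. It is *Cartesian* if it is affine and each relabeling is an orthogonal matrix followed by increasing functions of the individual components.

**Lemma 1** For both families and all $p,p'\in P$,
$$\|\beta_0(p)-\beta_0(p')\|^2-\|\alpha_0(p)-\alpha_0(p')\|^2=\frac{2(x-x')^\top(y-y')}{r(p)\,r(p')}. \tag{9}$$

*Proof.* Apply $\|\sigma^+\|^2-\|\sigma^-\|^2=\langle\cdot,\cdot\rangle$ to $p-p'$ in the affine case. In the homogeneous case, apply it to $X(p)/r(p)-X(p')/r(p')$ and use (6). $\square$

Equation (9) is the wave-energy balance for the incremental supply rate, weighted by a positive factor. Write $a^*:=\alpha_0(p^*)$ and $b^*:=\beta_0(p^*)$.

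**Lemma 2** Let $f,h\in\mathcal F$. Then $\beta_0$ maps $\Gamma_f$ homeomorphically onto $\beta_0(P)$, and $\alpha_0$ maps $\Gamma_h^-$ homeomorphically onto $\alpha_0(P)$. There is $\theta\in(0,1)$ such that, for all $p\in\Gamma_f$ and $q\in\Gamma_h^-$,
$$\|\alpha_0(p)-a^*\|^2\le\theta\|\beta_0(p)-b^*\|^2,\qquad \|\beta_0(q)-b^*\|^2\le\theta\|\alpha_0(q)-a^*\|^2. \tag{10}$$

*Proof.* See the Appendix. $\square$

Lemma 2 defines a *memoryless algorithm* whose message sets are the ranges of $\alpha$ and $\beta$. The agent solves $\beta(p)=u_a(t)$ on $\Gamma_f$ and sends $\alpha(p)$. The coordinator solves $\alpha(q)=u_c(t)$ on $\Gamma_h^-$ and sends $\beta(q)$. Assumption 1 holds by continuity.

**Theorem 1** For every scattering interface, the memoryless algorithm is delay-robust under common delays. For a Cartesian interface, it is also delay-robust under componentwise delays. Both statements remain true with $\mathcal F$ in place of $\mathcal Q$.

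*Proof.* Undo the relabelings. In the Cartesian case, undo only the scalar functions, since orthogonal matrices preserve (10). Let $C$ bound the distance of the initial contents from equilibrium. For common delays, iterating (10) gives
$$\max\{\|a(t)-a^*\|^2,\ \|b(t)-b^*\|^2\}\le C^2\theta^{\,t/\bar\tau}. \tag{11}$$

For componentwise delays, let $s(t)\in\mathbb R^{2n}$ be the deviation of $(a(t),b(t))$ from equilibrium. Then $\|s(t)\|^2\le\theta\sum_i s_i(t-\tau_i)^2$ for $t\ge0$. Fix $t$, and let $E_k$ be the sum of $\|s(t-\mu^\top\tau)\|^2$ over all $\mu\in\mathbb Z_{\ge0}^{2n}$ with $\sum_i\mu_i=k$ and $\mu^\top\tau\le t$.

Apply the inequality to each term of $E_k$. Each pair of a multi-index and a component arises at most once, so $E_k\le\theta(E_{k+1}+B_{k+1})$, where $B_k$ collects the terms at negative times. We have $B_k\le2C^2(k+1)^{2n}$, and $B_k=0$ if $k\bar\tau\le t$. Since $E_k=0$ for large $k$,
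$$\|s(t)\|^2\le2C^2\sum_{k>t/\bar\tau}\theta^k(k+1)^{2n}.$$
In both cases (4) follows, because the estimate is a continuous function of the received message. $\square$

**Remark 1** Ordinary gradient dynamics can also satisfy Definition 2. Consider
$$\dot x=u_a-x-\nabla f(x),\quad a=x-\nabla f(x),\qquad \dot z=u_c-z-\nabla h(z),\quad b=z-\nabla h(z).$$
Both systems are contracting, so Assumption 1 holds with the interface $(x-y,x+y)$. Let tildes denote deviations from equilibrium, and put $g:=\nabla f(x)$ and $W:=\|\tilde x\|^2+2(f(x)-f(x^*)-\tilde x^\top y^*)$. Then $W\le\|\tilde x+\tilde g\|^2$ and $\dot W\le\|\tilde u_a\|^2-\|\tilde x+\tilde g\|^2$.

Choose $\rho\in(0,1-\theta)$ and set $\theta':=\theta/(1-\rho)<1$. By (10), $\dot W+\rho W+\|\tilde a\|^2/\theta'\le\|\tilde u_a\|^2$. Define $I_a(t):=\int_{-\bar\tau}^te^{-\rho(t-s)}\|\tilde a(s)\|^2ds$, and define $I_b$ likewise. Under common delays,
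$$W(t)+I_a(t)/\theta'\le C'e^{-\rho t}+I_b(t-\tau_{2n}),$$
with $C'$ independent of the delays. The coordinator satisfies the symmetric inequality. Iterating both over intervals of length $1+\bar\tau$ gives (4).

**Remark 2** The lift $X$ is the homogenization of Andersen and Ye [16], to which O'Donoghue [17] applied Douglas–Rachford splitting. Representing subsets of a projective null cone by contractions between spheres is standard in pseudo-hyperbolic geometry [18]. The main point here is the converse proved next.

## 4. Classification of Interfaces under Delays

### 4.1 Spurious Cycles

Long delays relate a dynamical system to the iteration of its steady-state map, an idea familiar from square waves in delay equations [19]. A *pattern* is a vector $d\in\{1,2,3\}^{2n}$. It is *common* if it is constant on each half. An *orbit* is a sequence $p_k\in\Gamma_f$, $q_k\in\Gamma_h^-$, $k\in\mathbb Z$, such that
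$$\alpha_i(q_k)=\alpha_i(p_{k-d_i}),\qquad \beta_i(p_k)=\beta_i(q_{k-d_{n+i}}).$$
Equivalently,
$$\omega_i(q_k)=\omega_i(p_{k+m_i}),\qquad i=1,\dots,2n, \tag{12}$$
where the *shift* is $m_i:=-d_i$ for $i\le n$ and $m_i:=d_i$ for $i>n$.

A *spurious cycle of length $N$* is an $N$-periodic orbit, for some $f,h\in\mathcal Q$, with $p_k\ne p^*$ for some $k$. For such cycles only $m$ modulo $N$ matters. When $N\le3$, every residue vector comes from a pattern, and $(0,\dots,0,1,\dots,1)$ comes from a common pattern.

**Lemma 3** Given an algorithm and an orbit, take the delays $\tau=\ell d$. Take the initial contents $a=\alpha(p_k)$ and $b=\beta(q_k)$ on $[k\ell,(k+1)\ell)$ for $k<0$. Put $c_k:=1-2^{-k-1}$. Then, for each $k\ge0$, the estimate $x((k+c_k)\ell)$ tends to the $x$-component of $p_k$ as $\ell\to\infty$. In particular, delay robustness under common (componentwise) delays excludes spurious cycles for common (all) patterns.

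*Proof.* By Assumption 1(i) and induction, all messages sent before $(k+1)\ell$ lie in compact sets independent of $\ell$.

We claim that $a$, $b$, and $x$ tend to their values at $p_k,q_k$ uniformly on $[(k+c_k)\ell,(k+1)\ell)$. Suppose that this holds for smaller nonnegative indices. By (3) and the choice of initial contents, the received messages tend to $\beta(p_k)$ and $\alpha(q_k)$ uniformly on $[(k+c_{k-1})\ell,(k+1)\ell)$. Since $(c_k-c_{k-1})\ell\to\infty$, Assumption 1(ii) proves the claim.

For a spurious cycle, there are arbitrarily large $k$ with the same $p_k\ne p^*$. Since $\bar\tau\le3\ell$, this contradicts (4). $\square$

### 4.2 Local Consequences

Let $\Phi$ be a local inverse of $\omega$, with argument $w=(a,b)$. Define
$$G_{ij}:=\langle\partial_i\Phi,\partial_j\Phi\rangle. \tag{13}$$
The matrix $G$ is nonsingular and has signature $(n,n)$.

**Lemma 4** Suppose that no common pattern has a spurious cycle of length one or two. Then $\omega$ is injective, and everywhere $G=\operatorname{diag}(G_\alpha,G_\beta)$ with $n\times n$ blocks $G_\alpha\prec0\prec G_\beta$. If the hypothesis holds for all patterns, then $G$ is diagonal.

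*Proof.* See the Appendix. $\square$

We next consider length three. Fix a point $w^\circ$, let $J:=D\Phi(w^\circ)$, and put $\zeta:=e^{2\pi\mathrm i/3}$. All real multilinear maps are extended complex-multilinearly. For $w\in\mathbb C^{2n}$ and a unit vector $v\in\mathbb R^n$, define
$$c(w):=\sum_{i,j,k}\partial_kG_{ij}(w^\circ)\,w_iw_jw_k,\qquad L_v:=\{(x,y)\mid x\in\mathbb Cv,\ v^\top y=0\}.$$
The subspace $L_v$ has dimension $n$, is closed under conjugation, and is null for (1).

The following lemma is the key step. It uses the mechanism of the $1{:}3$ resonance in bifurcation theory [20].

**Lemma 5** For a shift $m$, let $U:=\operatorname{diag}(\zeta^{m_i})$ and $V:=JUJ^{-1}$, and suppose that $U^\top G\bar U=G$ at $w^\circ$. Suppose also that
$$VL_v\cap L_{v'}=\mathbb C\,JUw$$
for some unit vectors $v,v'$ and some $w\neq0$. If $c(Uw)\ne c(w)$, then there is a spurious cycle of length three with shift $m$.

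*Proof.* See the Appendix. $\square$

To apply Lemma 5, we choose convenient coordinates. Under Lemma 4, $\ker D\alpha$ at the given point is the graph of an impedance $Z$, and $\ker D\beta$ is the graph of $-Z^\top$. A substitution $(x,y)\mapsto(Ax,A^{-\top}y)$ preserves $\mathcal Q$ and (1). We may therefore assume $Z=I+K$ with $K$ skew-symmetric. Write
$$[s,t]:=\big(s+t,\ s-t+K(s+t)\big). \tag{14}$$
The vectors $[s,0]$ vary only $\beta$, and the vectors $[0,t]$ vary only $\alpha$. Moreover, $\langle[s,t],[s,t]\rangle=2(s^\top s-t^\top t)$. Since $v^\top Kv=0$,
$$[s,t]\in L_v\iff t=R_vs,\qquad R_v:=2vv^\top-I. \tag{15}$$

**Lemma 6** Let $n\ge3$, and suppose that no common pattern has a spurious cycle of length at most three. Then, at every point and for every $k$, $\partial G_\beta/\partial a_k$ is a scalar multiple of $G_\beta$, and $\partial G_\alpha/\partial b_k$ is a scalar multiple of $G_\alpha$.

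*Proof.* See the Appendix. $\square$

### 4.3 Main Results

Lemma 6 says that the level sets of $\alpha$ and $\beta$ are totally umbilic. Orthogonal umbilic foliations are a classical subject of conformal geometry [21]. We give a direct argument for the present indefinite and global setting.

**Theorem 2** Let $n\ge3$. For an interface $\omega$, the following are equivalent.

(a) Some algorithm with interface $\omega$ is delay-robust under common delays.

(b) No common pattern has a spurious cycle of length at most three.

(c) $\omega$ is a scattering interface, either affine or homogeneous.

*Proof.* Lemma 3 gives (a)$\Rightarrow$(b), and Theorem 1 gives (c)$\Rightarrow$(a). Assume (b). Regard $X=X(\Phi(a,b))$ as a function on a small product of balls.

First, we describe the level sets. Let $i,j$ index components of $b$, and let $k$ index a component of $a$. Since $G$ is block diagonal everywhere,
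$$\langle\partial_i\partial_j\Phi,\partial_k\Phi\rangle=-\tfrac12\partial_kG_{ij}.$$
By Lemma 6, the component of $\partial_i\partial_j\Phi$ in $\ker D\beta$ equals $G_{ij}\eta$ for a $C^1$ vector field $\eta$.

As a function of $p$, the lift satisfies $D^2X(\xi,\xi')=-\langle\xi,\xi'\rangle X_\infty$, and $DX$ preserves (1). Thus, with $Y:=DX\eta-X_\infty$,
$$\partial_i\partial_jX\in G_{ij}Y+\operatorname{span}(\partial_bX), \tag{16}$$
where $\partial_bX$ denotes the $n$ derivatives with respect to $b$.

Put $E:=\operatorname{span}(X,\partial_bX,Y)$. The vector $X$ is null, $\langle X,Y\rangle=-1$, and both vectors are orthogonal to $\partial_bX$. Hence $E$ has signature $(n+1,1)$, and $E^\perp$ is negative definite of dimension $n$.

Differentiate (16) with respect to a component $b_l$ and use the symmetry of third derivatives. This gives $G_{ij}\partial_lY-G_{il}\partial_jY\in E$. Contracting with $G_\beta^{-1}$ yields $(n-1)\partial_lY\in E$. All $b$-derivatives of the basis of $E$ therefore lie in $E$, so $E$ depends only on $a$.

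Exchanging the roles of $a$ and $b$ gives a subspace $F\supset\operatorname{span}(X,\partial_aX)$ that depends only on $b$. Its complement $F^\perp$ is positive definite of dimension $n$.

Next, we show that a single subspace determines all the level sets. The spaces $\operatorname{span}(X,\partial_aX)$ and $\operatorname{span}(X,\partial_bX)$ are orthogonal and have dimension $n+1$. They are thus orthogonal complements of each other. By definiteness and a dimension count,
$$\operatorname{span}(X,\partial_aX)=E^\perp\oplus\mathbb RX,\qquad \operatorname{span}(X,\partial_bX)=F^\perp\oplus\mathbb RX. \tag{17}$$
In particular, $E(a)^\perp$ is orthogonal to $F(b)^\perp$ for every pair $(a,b)$ in the product of balls. Hence
$$\mathcal N:=\sum_aE(a)^\perp,\qquad \mathcal M:=\sum_bF(b)^\perp$$
are orthogonal subspaces.

The functions $1,x_i,y_i,x^\top y$ are linearly independent on every open set, so the vectors $X(a,b)$ span $\mathbb R^{2n+2}$. Consequently, neither $E$ nor $F$ is constant, and both $\mathcal M$ and $\mathcal N$ have dimension at least $n+1$. It follows that both have dimension exactly $n+1$ and that $\mathcal N=\mathcal M^\perp$. Shrinking the balls cannot change $\mathcal M$, by the same dimension count. Since $P$ is connected, the same $\mathcal M$ works on all of $P$.

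We now determine $\mathcal M$. Suppose that $W\in\mathcal M\setminus\mathbb RX_\infty$ satisfies $\langle W,W\rangle\le0$. The function $\langle W,X(p)\rangle$ is nonconstant and is the sum of an affine function and a multiple of $x^\top y$. Its zero set therefore contains a smooth hypersurface.

At each point of this hypersurface, $X(p)$ is orthogonal to $W$ and to $F^\perp$. These together span $\mathcal M$, so $X(p)\in\mathcal N$. Differentiating along the hypersurface shows that $\mathcal N$ contains $2n$ independent vectors, which contradicts $\dim\mathcal N=n+1$. Only two cases remain.

*Case 1: $\mathcal M$ is positive definite.* Then $\mathcal M$ is the graph of an impedance of size $n+1$, and $\mathcal M=\ker\sigma^-$, $\mathcal N=\ker\sigma^+$. By (17), the direction of $\sigma^-X$ is constant along the level sets of $\alpha$, and that of $\sigma^+X$ is constant along those of $\beta$. Hence $\ker D\alpha=\ker D\alpha_0$ and $\ker D\beta=\ker D\beta_0$ for the transformation (7).

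*Case 2: $\mathcal M$ is positive semidefinite with radical $\mathbb RX_\infty$.* Then $\mathcal M/\mathbb RX_\infty$ is an $n$-dimensional positive definite subspace of $X_\infty^\perp/\mathbb RX_\infty\cong P$. It is therefore the graph of an impedance $Z$ of size $n$.

For $\xi\in\ker D\alpha$, (17) gives $DX\xi\in\mathcal M+\mathbb RX$. Pairing with $X_\infty$ shows that the coefficient of $X$ vanishes, so $\xi$ lies in the graph of $Z$. Thus $\ker D\alpha$ is this graph, and $\ker D\beta$ is its orthogonal complement. These are the kernels of an affine scattering transformation.

In both cases, the level sets of $\alpha_0,\beta_0$ are connected. Hence $\alpha=\phi\circ\alpha_0$ and $\beta=\phi'\circ\beta_0$ for $C^3$ local diffeomorphisms $\phi,\phi'$. Any two values of $\alpha_0$ occur together with a common value of $\beta_0$; in (8), take $b=\nu$. Since $\omega$ is injective, so is $\phi$. The same argument applies to $\phi'$, which proves (c). $\square$

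We next allow componentwise delays, as in [6].

**Theorem 3** Let $n\ge3$. An interface is used by some algorithm that is delay-robust under componentwise delays if and only if it is Cartesian.

*Proof.* Sufficiency is part of Theorem 1. For necessity, Lemma 3 excludes all spurious cycles, so Theorem 2 applies. Letting $p'\to p$ in (9) gives
$$G=r^2\operatorname{diag}(-g(a),\,g'(b)),$$
where $g,g'$ are the standard metrics of $\mathbb R^n$ or $S^n$ in the message coordinates. They are diagonal by Lemma 4.

Fix a point and use (14). The coordinate axes of $a$ correspond to an orthonormal basis $e_1,\dots,e_n$ of the $t$-space, whose signs we may choose. Choose the shift so that $V[s,t]=[\zeta^2s,Dt]$, where $D:=\operatorname{diag}(\zeta,1,\dots,1)$. Take $v=(e_1-e_2)/\sqrt2$ and $v'=e_3$. By (15), the conditions $[s,t]\in L_v$ and $V[s,t]\in L_{v'}$ become
$$s=R_vt,\qquad \zeta^2t=R_vR_{v'}Dt=(t_2,\ \zeta t_1,\ -t_3,\ t_4,\dots,t_n).$$
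Their solutions form a single line, on which $t$ is a multiple of $e_1+\zeta^2e_2$. Lemma 5 gives $c(Uw)=c(w)$ for $w=J^{-1}[s,t]$.

The derivative of $r^2$ does not contribute to this equation, because $Jw$ and $JUw$ are null. The contribution of $g'$ cancels because $\zeta^6=1$. What remains is
$$(\zeta^2-1)\,\partial_2g_{11}\,w_1^2w_2+(\zeta-1)\,\partial_1g_{22}\,w_1w_2^2=0,\qquad w_1w_2\ne0.$$
Reversing $e_2$ gives the same equation with $-w_2$. Hence $\partial_2g_{11}=\partial_1g_{22}=0$.

The argument applies to every pair of indices, and also to $g'$ after exchanging $s$ and $t$. Both metrics are therefore flat, which excludes the sphere. Moreover, the functions $\int\sqrt{g_{ii}}\,da_i$ are local Euclidean coordinates. The normalized gradients of the components of $\phi$ are thus orthonormal and locally constant, hence constant. The same holds for $\phi'$, so the interface is Cartesian. $\square$

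For a memoryless algorithm, a spurious cycle is an exact periodic solution. Ordinary convergence for all common delays then already forces (c). For algorithms with internal dynamics, arbitrarily small channel imperfections turn the cycle into a failure of convergence.

**Corollary 1** Let $n\ge3$, and consider an algorithm whose interface is not a scattering interface. There are $f,h\in\mathcal Q$ and $\varepsilon>0$ with the following property. Take any $\eta\in(0,1)$ and any compact subsets of $\mathcal A,\mathcal B$. Then there are initial contents, bounded common delays varying at rate at most $\eta$, and additive channel errors of norm at most $\eta$, under which either a sent message leaves its compact set or $\limsup_{t\to\infty}\|x(t)-x^*\|\ge\varepsilon$.

*Proof.* Theorem 2 gives a spurious cycle. Following a message through it gives a periodic sequence of operating points, one of which has a primal error $2\varepsilon>0$. Add the cycle messages to the compact sets. Let $T$ be a time in Assumption 1(ii) that gives accuracy $\min\{\eta,\varepsilon\}$ at all these points. Put $\ell:=T/\eta$, and take $\ell$ as the nominal delay in both directions.

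Suppose that a party receives its exact cycle message during an interval of length $\ell$. The initial contents provide the first such interval. Unless a message has left its compact set, the party sends the next cycle message with error at most $\eta$ during the last $\ell-T$ time units.

Let the outgoing delay increase at rate $T/\ell=\eta$ while this part is received, and let the channel error cancel the deviation. The other party then receives its exact cycle message during an interval of length $\ell$. Successive such intervals on one channel start $2(\ell+T)$ apart, which leaves time to restore the nominal delay at rate $\eta$. Repeating the construction gives a primal error of at least $\varepsilon$ infinitely often. $\square$

**Remark 3** The scope of the theorems is as follows.

- Some restriction on $n$ is necessary. For $n=1$, let $\varphi,\psi$ be increasing $C^3$ diffeomorphisms of $\mathbb R$. The interface $(\varphi(x)-\psi(y),\ \varphi(x)+\psi(y))$ obeys (9) with $4(\varphi(x)-\varphi(x'))(\psi(y)-\psi(y'))$ on the right. It therefore satisfies (b), and these interfaces form an infinite-dimensional family. The case $n=2$ is not settled here.
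- Messages with more than $n$ components are not covered, nor are parties whose memory does not fade.
- For algorithms with internal dynamics, we do not claim that asymptotic convergence at each fixed delay, without (4), forces (c).

## 5. Application: Recovery from Corrupted Messages

Finally, we identify what the homogeneous family offers. For $Z=I$, the two parties send the unit vectors in the directions
$$(x-y,\ 1+x^\top y)\qquad\text{and}\qquad(x+y,\ 1-x^\top y).$$
Suppose that a fault fills the channel with arbitrary messages. We ask for a recovery time that does not depend on the size of the fault.

**Corollary 2** Let $n\ge3$. An interface is used by some algorithm that is delay-robust under common delays, with $\kappa$ in (4) independent of the initial contents, if and only if it is a homogeneous scattering interface.

*Proof.* For a homogeneous interface, (11) holds with $C=2$ for all initial contents, since the waves lie on $S^n$.

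Conversely, by Theorem 2 it suffices to exclude affine interfaces. Take $f(x)=h(x)=\lambda\|x\|^2/2$, where $\lambda>0$ is not an eigenvalue of $Z$. Both steady-state maps are then linear bijections in the wave variables. For the pattern $d=(1,\dots,1)$ and any $k$, there is consequently an orbit whose point $p_k$ has primal error one. By Lemma 3, an error close to one occurs after time $k\bar\tau$ for large $\bar\tau$. Since $k$ is arbitrary, no single $\kappa$ works. $\square$

Together with Theorem 3, this shows that no algorithm in our class combines robustness against componentwise delays with a recovery time independent of the fault.

Non-strict convexity also separates the two families. In the affine case, the equation $b\in Z^\top x+\partial f(x)$ has a unique solution for every $b$ and every closed proper convex $f$, by maximal monotonicity [22]. In the homogeneous case with $f=0$, the vectors $\beta_0(x,0)$ are positive multiples of $\Lambda Z^\top(x,1)$ and fill only an open hemisphere. Thus, if every message must determine a steady state for merely convex costs, Theorem 2 again leaves only the affine family.

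## 6. Conclusion

We classified the nondegenerate $C^3$ interfaces of two-party algorithms with fading memory and $n$-dimensional messages, for $n\ge3$. A delay-independent bound on the number of round trips for strongly convex quadratic costs is achievable exactly with the affine and homogeneous scattering transformations. Componentwise delays leave only the affine transformation, whereas recovery from arbitrary channel contents in a bounded number of round trips leaves only the homogeneous one. Within this class, the wave-energy balance underlying the passivity-based approach is necessary.

## Appendix Proof of Lemmas

**Proof of Lemma 2.** The map $x\mapsto\beta_0(x,\nabla f(x))$ is injective by (9), and hence open by invariance of domain. As $\|x\|\to\infty$, its value leaves every compact subset of $\beta_0(P)$. In the affine case, this follows from (9). In the homogeneous case, $x^\top\nabla f(x)$ grows quadratically while the other entries of $X$ grow at most linearly. Hence $X/\|X\|\to-X_\infty$ and $\beta_0\to-\nu$. The image is therefore open and closed in the connected set $\beta_0(P)$, which proves the homeomorphism claim.

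On $\Gamma_f$, we have $(x-x^*)^\top(y-y^*)\ge C_1\|p-p^*\|^2$ for some $C_1>0$. Also,
$$r(p)\|\beta_0(p)-b^*\|^2\le C_2\|p-p^*\|^2$$
for some $C_2$. This is immediate in the affine case. In the homogeneous case, it holds because $\beta_0$ is smooth and bounded and $r(p)=O(1+\|p\|^2)$. Substituting both bounds into (9) gives the first inequality in (10). The statements for $\Gamma_h^-$ follow in the same way, now with $X/\|X\|\to X_\infty$ and $\alpha_0\to-\nu$. $\square$

**Proof of Lemma 4.** Suppose that $\omega(p)=\omega(q)$ with $p\ne q$. Choose $f,h\in\mathcal Q$ with $p\in\Gamma_f$, $q\in\Gamma_h^-$, and $p\notin\Gamma_h^-$. This is a spurious cycle of length one, so $\omega$ must be injective.

Two points whose difference satisfies $\Delta x^\top\Delta y>0$ lie on a common $\Gamma_f$ with $f\in\mathcal Q$. Indeed, the Hessian
$$I-\frac{\Delta x\Delta x^\top}{\|\Delta x\|^2}+\frac{\Delta y\Delta y^\top}{\Delta x^\top\Delta y}$$
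is positive definite and maps $\Delta x$ to $\Delta y$. Similarly, two points with $\Delta x^\top\Delta y<0$ lie on a common $\Gamma_h^-$.

Let $U:=\operatorname{diag}((-1)^{m_i})$. The points
$$p_k=\Phi(w^\circ+\epsilon(-1)^kw),\qquad q_k=\Phi(w^\circ+\epsilon(-1)^kUw)$$
satisfy (12). If $w^\top Gw>0>w^\top UGUw$, they form a spurious cycle for small $\epsilon$. Hence $w^\top Gw>0$ implies $w^\top UGUw\ge0$. Since $G$ is nonsingular and indefinite, continuity gives the same conclusion when $w^\top Gw\ge0$.

By Fact 1, $UGU\succeq\lambda G$ for some $\lambda\ge0$. Conjugating by $U$ gives $G\succeq\lambda UGU\succeq\lambda^2G$. Indefiniteness forces $\lambda=1$, and then $UGU=G$. The shift $(0,\dots,0,1,\dots,1)$ shows that $G$ is block diagonal. If all shifts are allowed, $G$ is diagonal.

Finally, a negative direction of $G_\beta$ would give two points with the same $\alpha$ on a common $\Gamma_h^-$, contrary to Definition 1. Thus $G_\beta\succeq0$, and similarly $G_\alpha\preceq0$. Both blocks are definite because $G$ is nonsingular. $\square$

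**Proof of Lemma 5.** For small $z\in\mathbb C^{2n}$, define
$$p_k=\Phi\big(w^\circ+2\operatorname{Re}(\zeta^kz)\big),\qquad q_k=\Phi\big(w^\circ+2\operatorname{Re}(\zeta^kUz)\big).$$
These points satisfy (12). The point $p_k$ equals the mean of its triple plus $2\operatorname{Re}(\zeta^k\Theta(z))$, where
$$\Theta(z):=\frac13\sum_{k=0}^2\bar\zeta^kp_k=Jz+\tfrac12D^2\Phi(\bar z,\bar z)+O(\|z\|^3).$$
The same holds for $q_k$ with $\Theta(Uz)$.

The map $\Theta$ is a real local diffeomorphism. Hence $\Psi:=\Theta\circ U\circ\Theta^{-1}$ has the expansion $\Psi(\xi)=V\xi+\psi(\xi)+O(\|\xi\|^3)$, where
$$\psi(Jz)=\tfrac12D^2\Phi(\overline{Uz},\overline{Uz})-\tfrac12VD^2\Phi(\bar z,\bar z).$$
Put $\xi:=Jw\in L_v$ and $\xi':=V\xi\in L_{v'}$. By hypothesis, $V$ preserves the Hermitian form $\langle\cdot,\bar\cdot\rangle$. Since $\langle D^2\Phi(w,w),Jw\rangle=c(w)/2$, we obtain
$$\langle\psi(\xi),\bar\xi'\rangle=\tfrac14\,\overline{\big(c(Uw)-c(w)\big)}\ne0. \tag{A.1}$$

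Let $\Sigma(x,y):=(y,x)$. For $\epsilon>0$, the subspace $(I+\epsilon\Sigma)L_v$ is the complexified graph of
$$H_v:=\epsilon vv^\top+\epsilon^{-1}(I-vv^\top)\succ0.$$
Likewise, $(I-\epsilon\Sigma)L_{v'}$ is the complexified graph of $-H_{v'}$.

It suffices to find a small nonzero vector in the first subspace whose image under $\Psi$ lies in the second. The points $p_k$ then lie on an affine graph with slope $H_v$, which is $\Gamma_f$ for some $f\in\mathcal Q$. The points $q_k$ similarly lie on some $\Gamma_h^-$. The $p_k$ are not all equal, so the cycle is spurious.

Let $L^\circ$ be a complement of $\mathbb C\xi$ in $L_v$. We solve
$$\Psi\big(\epsilon(I+\epsilon\Sigma)(\gamma\xi+\epsilon l)\big)=\epsilon(I-\epsilon\Sigma)(\gamma\xi'+\epsilon l')$$
for $(\gamma,l,l')\in\mathbb C\times L^\circ\times L_{v'}$. The terms of order $\epsilon$ cancel. Dividing by $\epsilon^2$ gives
$$Vl-l'+\gamma(V\Sigma\xi+\Sigma\xi')+\bar\gamma^2\psi(\xi)+O(\epsilon)=0, \tag{A.2}$$
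where the remainder is continuous in the unknowns and uniform on bounded sets.

By the intersection hypothesis, $(l,l')\mapsto Vl-l'$ is an isomorphism onto $VL_v+L_{v'}$, which has dimension $2n-1$. The Hermitian form vanishes on each summand, and $\xi'$ belongs to both. This sum is therefore the hyperplane $\{\eta\mid\langle\eta,\bar\xi'\rangle=0\}$.

At $\epsilon=0$, equation (A.2) thus determines $l,l'$ from $\gamma$ and reduces to
$$\gamma\big(\|\xi\|^2+\|\xi'\|^2\big)+\bar\gamma^2\langle\psi(\xi),\bar\xi'\rangle=0.$$
By (A.1), this reads $\gamma-\chi\bar\gamma^2=0$ with $\chi\ne0$. It has a solution with $|\gamma|=1/|\chi|$, at which its real Jacobian determinant is $1-4=-3$.

Hence (A.2) has a nondegenerate zero with $\gamma\ne0$ at $\epsilon=0$. By invariance of the Brouwer degree, a nearby zero exists for every small $\epsilon>0$. This gives the required vector. $\square$

**Proof of Lemma 6.** Use (14) and the shift $(0,\dots,0,1,\dots,1)$, so that $V[s,t]=[\zeta s,t]$. The condition $U^\top G\bar U=G$ holds by Lemma 4.

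Take any orthonormal pair $e_1,e_2\in\mathbb R^n$. Let $v,v'$ be the unit vectors in their plane at angles $\vartheta$ and $\vartheta-\pi/3$. By (15), a vector $[s,R_vs]$ is mapped into $L_{v'}$ exactly when $R_{v'}R_vs=\zeta s$. The matrix $R_{v'}R_v$ rotates this plane by $-2\pi/3$ and fixes its Euclidean complement. Thus $\zeta$ is a simple eigenvalue, and we may take
$$s=e_1+\mathrm ie_2,\qquad t=R_vs=e^{2\mathrm i\vartheta}\bar s.$$
Lemma 5 gives $c(Uw)=c(w)$ for $w=J^{-1}[s,t]$.

Let $T(s,s',t)$ be the derivative of $G$ in the direction $J^{-1}[0,t]$, evaluated on $J^{-1}[s,0]$ and $J^{-1}[s',0]$. Define $T'(t,t',s)$ with the two blocks exchanged. Since $G$ is block diagonal everywhere and $\zeta^3=1$,
$$0=c(Uw)-c(w)=(\zeta^2-1)e^{2\mathrm i\vartheta}\,T(s,s,\bar s)+(\zeta-1)e^{4\mathrm i\vartheta}\,T'(\bar s,\bar s,s).$$
The angle $\vartheta$ is arbitrary, so both terms vanish. Every nonzero $s$ with $s^\top s=0$ is a multiple of some $e_1+\mathrm ie_2$. Consequently,
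$$T(s,s,\bar s)=T'(s,s,\bar s)=0\qquad\text{whenever }s^\top s=0. \tag{A.3}$$

Since $n\ge3$, we may choose a further unit vector $e_3$ perpendicular to $e_1,e_2$. For $\lambda\in\mathbb C$, put
$$s(\lambda):=(1-\lambda^2)e_1+\mathrm i(1+\lambda^2)e_2+2\lambda e_3.$$
Then $s(\lambda)^\top s(\lambda)=0$. By (A.3), the polynomial $T(s(\lambda),s(\lambda),\overline{s(\lambda)})$ in $\lambda$ and $\bar\lambda$ vanishes identically.

Its coefficients of $1,\bar\lambda,\bar\lambda^2$ show that $T(s(0),s(0),\cdot)$ vanishes on $e_1-\mathrm ie_2$, $e_3$, and $e_1+\mathrm ie_2$. Since $e_3$ is arbitrary, this linear functional is zero. For every real $t$ and every orthonormal pair, we therefore have
$$T(e_1,e_1,t)=T(e_2,e_2,t),\qquad T(e_1,e_2,t)=0.$$
Thus $T(\cdot,\cdot,t)$ is a multiple of the Euclidean inner product, which is proportional to $G_\beta$ in the coordinates (14). The same argument for $T'$ proves the assertion for $G_\alpha$. $\square$
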